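# On stabilization of discrete-time state-dependent jump linear systems from the mode alone: An exact information threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies multivariable jump linear systems with Gaussian noise whose transition matrix changes when the state leaves a polyhedron. The controller has no measurement of the state and sees only each jump, as it occurs. For invertible mode matrices and an irreducible, state-dependent jump law, we show that the state can be kept bounded in probability only if the information carried by the jumps can exceed the volume growth that they cause. This means that an explicit dynamic program has a negative value for some horizon. The condition is also sufficient when the input can shift the facet inequalities independently, the system is deadbeat stabilizable or minimum phase, and a generic observability condition holds. A moment of some small positive order is then bounded as well. For expanding or mode-independent matrices the condition reduces to one convex program.

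## 1 Introduction

Jump linear systems describe plants that switch at random among finitely many linear models. When the mode is an autonomous Markov chain, their stability and control are well understood [3]. In a *state-dependent jump linear system* (SDJLS) the transition probabilities depend on the state, as when a failure rate depends on wear. Chitraganti, Aberkane, Aubrun, Valencia-Palomo and Dragan [1] studied an SDJLS with one transition matrix inside a polyhedron and another outside it. With the state measured perfectly, they gave sufficient conditions for stabilization and a receding horizon scheme for probabilistic constraints. A continuous-time model is treated in [2].

State dependence has a consequence with no Markov counterpart: the jumps reveal something about the state. This matters because failures or market regimes are often easier to observe than the wear or sentiment behind them. We ask when the mode alone suffices to stabilize the system.

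The nearest results are data-rate theorems. They compare the volume growth of a plant with the capacity of a noiseless channel [4] or a noisy one [5, 6, 7], and they have been extended to Markov jump plants [8]. A moment of prescribed order requires more than Shannon capacity [9]. In the sufficiency parts of these theorems, the designer supplies an encoder that observes the plant. For a given sensor, scalar plants with noisy binary observations were studied in [10]. More recently, [11] gave a necessary condition in terms of directed information, and sufficient conditions under further regularity hypotheses. Scalar search with noisy comparisons goes back to Horstein [12] and to Burnashev and Zigangirov [13], and it underlies posterior matching [14]. We know of no exact condition for the present problem.

There are three difficulties. First, there is no encoder. The controller can only translate the state relative to a fixed polyhedron, and cannot choose the direction that is observed. Second, the observations are the modes, so gathering information changes the instability that must be overcome. Third, in several dimensions a posterior distribution of small volume may still be long and thin.

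The contributions are:

- a necessary condition for boundedness in probability, which also rules out the critical case and bounds the attainable level of probabilistic constraints;
- a controller showing that the same condition is sufficient, in every dimension, under the actuation and observability conditions of Assumptions 3 and 4.

The construction borrows quantile queries from [12, 13, 14], the optimality conditions for channel capacity from [15], a confirmation phase from [16], and zooming from [17]. The main new step is Lemma 2, which shows that queries in directions dictated by the plant confine the state to a bounded number of small balls.

Section 2 gives the model and Section 3 the main theorem. Section 4 treats necessity and Section 5 sufficiency. Section 6 contains an example and Section 7 concludes. The longer proofs are in the Appendix.

*Notation:* Norms are Euclidean and logarithms are natural. $I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information, and $h(p)$ is the binary entropy. For an $n\times n$ matrix $\Phi$ with singular values $\sigma_i$, put
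$$\mathcal D(\Phi)=\prod_{i=1}^n\max\{1,\sigma_i\}.$$
This is the largest norm of an exterior power of $\Phi$, so $\mathcal D$ is submultiplicative. The letter $C$ denotes constants that may change from line to line.

## 2 Problem setup

Consider the SDJLS
$$x_{k+1}=A_{\theta_k\theta_{k+1}}x_k+B_{\theta_k\theta_{k+1}}u_k+w_k,\qquad k\ge0,\tag{1}$$
with state $x_k\in\mathbb R^n$, mode $\theta_k\in\{1,\dots,N\}$ and deterministic $x_0,\theta_0$. The dynamics of [1] are the case $A_{ij}=A_i$, $B_{ij}=B_i$. We write $A(k)=A_{\theta_k\theta_{k+1}}$, and likewise for other matrices. Put $\Phi(k,t)=A(k-1)\cdots A(t)$.

**Assumption 1.** Each $w_k$ is standard Gaussian and independent of everything generated before it, including $\theta_{k+1}$ and $u_k$.

**Assumption 2.** Given $x_k$, $\theta_k=i$ and the whole past, the probability that $\theta_{k+1}=j$ is
$$\lambda_{ij}\ \text{ if }x_k\in\mathcal C_1=\{x:Gx\le H\},\qquad \mu_{ij}\ \text{ otherwise}.\tag{2}$$
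The polyhedron $\mathcal C_1$ has nonempty interior, and the first row $g^T$ of $G$ has unit norm. The stochastic matrices $\lambda$ and $\mu$ are different, $\lambda+\mu$ is irreducible, and every $A_{ij}$ is invertible.

A *path* is a sequence of modes whose transitions have $\lambda_{ij}+\mu_{ij}>0$. Put
$$\varphi_k=\lambda_{\theta_k\theta_{k+1}}-\mu_{\theta_k\theta_{k+1}},\qquad d_i=\sum_j(\lambda_{ij}-\mu_{ij})^2\le2 .$$
The conditional mean of $\varphi_k$ is larger by $d_{\theta_k}$ inside $\mathcal C_1$ than outside it. A shortest path to a mode with $d_i>0$ has fewer than $N$ steps, and its transition probabilities do not depend on the state. Hence there is $\gamma>0$ such that, under any control,
$$\mathbb E\big[d_{\theta_k}+\dots+d_{\theta_{k+N-1}}\mid\text{past up to }k\big]\ge N\gamma.\tag{3}$$

### 2.1 Control policies

A *mode feedback* chooses $u_k$ as a measurable function of $\theta_0,\dots,\theta_{k+1}$ and an independent random seed $U$. The state is *bounded in probability* if for every $\xi<1$ there is $R$ such that
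$$\Pr\{\|x_k\|\le R\}\ge\xi\quad\text{for all }k.\tag{4}$$

**Remark 1.** The controller of [1] sees $x_k$ before choosing $u_k$. Here it sees only the jump that $x_k$ triggers. Our necessary condition also covers controllers that see the jump later. Sufficiency is not claimed for them.

Two further assumptions are used only for sufficiency.

**Assumption 3.** Every $GB_{ij}$ has full row rank. There are gains $K_{ij}$ for which the matrices $\tilde A_{ij}=A_{ij}+B_{ij}K_{ij}$ satisfy one of the following.

- (a) *Deadbeat case.* For some $\ell$, their product along every path of $\ell$ steps is zero.
- (b) *Minimum phase case.* $G\tilde A_{ij}=0$, and their products along paths decay at a uniform exponential rate. In this case put $\ell=0$.

For a half-space, the rank condition says that $g^TB_{ij}\ne0$. Case (a) covers fully actuated systems, a fixed controllable pair $(A,B)$, and companion forms such as those in the example of [1].

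**Assumption 4.** Let $\zeta(m)$ be the largest number of times $0\le k<m$ with $g^T\Phi(k,0)x=0$, over all paths and all $x\neq0$. Then $\zeta(m)/m\to0$.

**Remark 2.** Assumption 4 always holds for $n=1$, and it is generic in every dimension. Consider an affine family of tuples $(A_{ij})$. Suppose it contains a tuple with all $A_{ij}=A$, where $A$ has distinct positive eigenvalues and $(g^T,A)$ is observable. For a given path and $n$ distinct times, the determinant of the rows $g^T\Phi(k,0)$ is a polynomial on this family. At the special tuple it is a nonzero multiple of a generalized Vandermonde determinant, so it is nonzero. There are countably many such polynomials. Thus $\zeta(m)\le n-1$ for almost every tuple in the family.

## 3 Stabilization results

Suppose that the mode is $i$ and the controller assigns probability $s$ to the event $x_k\in\mathcal C_1$. Then the next mode has law $P_{ij}(s)=s\lambda_{ij}+(1-s)\mu_{ij}$. The information that it carries about this event is
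$$I_i(s)=s\sum_j\lambda_{ij}\log\frac{\lambda_{ij}}{P_{ij}(s)}+(1-s)\sum_j\mu_{ij}\log\frac{\mu_{ij}}{P_{ij}(s)},$$
where terms of zero weight are omitted. The function $I_i$ is continuous and concave, takes values in $[0,\log2]$, and vanishes at $0$ and $1$.

For a horizon $m$, define a function on paths by backward recursion:
$$\begin{aligned}
v(\theta_0,\dots,\theta_m)&=\log\mathcal D(\Phi(m,0)),\\
v(\theta_0,\dots,\theta_k)&=\min_{0\le s\le1}\Big\{\sum_jP_{\theta_kj}(s)\,v(\theta_0,\dots,\theta_k,j)-I_{\theta_k}(s)\Big\}.
\end{aligned}\tag{5}$$
Put $J_m(i)=v(i)$ and $J_m=\max_iJ_m(i)$. Then $J_m(i)$ is the least value of
$$\mathbb E\Big[\log\mathcal D(\Phi(m,0))-\sum_{k<m}I_{\theta_k}(s_k)\Big]\tag{6}$$
over *strategies* $s_k=s_k(\theta_0,\dots,\theta_k)$, when the mode starts at $i$ and moves according to $P(s_k)$. The state does not appear in this problem.

**Lemma 1.** *Under Assumption 2, the limit $\Lambda=\lim_m J_m/m$ exists and equals $\inf_mJ_m/m$. Moreover $J_m(i)\ge m\Lambda-C$ for all $m$ and $i$.*

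*Proof.* Concatenating strategies gives $J_{m+m'}\le J_m+J_{m'}$, and $J_m\ge-m\log2$. This proves the first claim.

Since the matrices are invertible, $|J_{m+1}(i)-J_m(i)|\le C$. Taking $s_0=1/2$ therefore gives
$$J_m(i)\le C+\sum_jP_{ij}(1/2)J_m(j).$$
So if $J_m(i)$ is within a constant of the maximum $J_m$, the same holds for every successor of $i$. Irreducibility gives $J_m(i)\ge J_m-C\ge m\Lambda-C$ for all $i$. ∎

**Theorem 1.** *Under Assumptions 1–4, the following are equivalent.*

1. *For some $x_0,\theta_0$, some mode feedback keeps the state bounded in probability.*
2. *There are a mode feedback and constants $\eta>0$, $q\in(0,1)$, $\beta_1,\beta_2$ such that, for all $x_0$, $\theta_0$ and $k$,*
$$\mathbb E\|x_k\|^\eta\le\beta_1q^k\|x_0\|^{2\eta}+\beta_2.\tag{7}$$
3. *$\Lambda<0$, that is, $J_m<0$ for some $m$.*

Markov's inequality shows that 2 implies 1. Section 4 shows that 1 implies 3, and Section 5 that 3 implies 2. We first evaluate $\Lambda$ in two cases.

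**Proposition 1.** *Let Assumption 2 hold. Suppose that either*

- *all singular values of all $A_{ij}$ are at least $1$, and $c_{ij}=\log|\det A_{ij}|$; or*
- *all $A_{ij}$ equal one matrix $A$ with eigenvalues $a_1,\dots,a_n$, and $c_{ij}=\sum_t\log\max\{1,|a_t|\}$.*

*Then*
$$\Lambda=\min_{\varpi,s}\ \sum_i\varpi_i\Big[\sum_jP_{ij}(s_i)c_{ij}-I_i(s_i)\Big],\tag{8}$$
*where $s\in[0,1]^N$ and $\varpi$ is a stationary distribution of $(P_{ij}(s_i))$. The program is convex in the variables $\varpi_is_i$ and $\varpi_i(1-s_i)$.*

*Proof.* In both cases $\log\mathcal D(\Phi(m,0))=\sum_{k<m}c_{\theta_k\theta_{k+1}}+o(m)$, uniformly over paths. In the second case this is Gelfand's formula for the exterior powers of $A$. Running a stationary strategy from its stationary distribution and applying Lemma 1 gives "$\le$" in (8).

Conversely, take any strategy. Let $\varpi_i$ and $\varpi_is_i$ be the expected time averages of $\mathbf 1\{\theta_k=i\}$ and $s_k\mathbf 1\{\theta_k=i\}$. They satisfy the stationarity equations up to $O(1/m)$. By concavity of $I_i$, the cost (6) divided by $m$ is at least the objective in (8) minus $o(1)$. Compactness gives "$\ge$".

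In the stated variables the constraints are linear, and $\varpi_iI_i(s_i)$ is the perspective of a concave function. ∎

For a fixed $A$, the information term in (8) is the feedback capacity of a channel whose state is its last output, as studied in [18]. The simplest instance is a linear plant with one unreliable comparator.

**Corollary 1.** *Let $x_{k+1}=Ax_k+Bu_k+w_k$, with noise as in Assumption 1. Suppose that $A$ is invertible, $(A,B)$ is controllable, $(g^T,A)$ is observable, $g^TB\ne0$, and no ratio of two distinct eigenvalues of $A$ is a root of unity. At time $k$ the controller receives only the bit $\mathbf 1\{g^Tx_k\le H\}$, flipped independently with probability $p<1/2$. Then a randomized controller can keep the state bounded in probability if and only if*
$$\sum_t\log\max\{1,|a_t|\}<\log2-h(p).$$

*Proof.* Take the received bit as $\theta_{k+1}$. By Schmidt's theorem [19], a nonzero linear recurrence with nonzero characteristic roots, no ratio of two distinct roots being a root of unity, has a number of zeros bounded in terms of its order. Hence $\zeta$ is bounded. Apply Theorem 1 and Proposition 1. ∎

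## 4 Probabilistic constraints

**Proposition 2.** *Let Assumptions 1 and 2 hold, and put $\kappa=\max_{i,j}\log\mathcal D(A_{ij})$. For every mode feedback, every initial condition and every $R$,*
$$\kappa\,\liminf_{k\to\infty}\Pr\{\|x_k\|>R\}\ge\Lambda.\tag{9}$$
*If the state is bounded in probability, then $\Lambda<0$.*

*Proof.* See Appendix A. ∎

Thus, when $\Lambda>0$, no constraint (4) with level $\xi>1-\Lambda/\kappa$ is feasible, however large $R$ is.

**Remark 3.** The proof of (9) allows the choice between $\lambda$ and $\mu$ to be any function of the past states and modes, the current ones included. So, under Assumptions 3 and 4, an arbitrary encoder in place of the polyhedron could stabilize no additional system with $\Lambda\neq0$.

**Remark 4.** Some condition on the polyhedron is needed for sufficiency. Suppose that $\mathcal C_1$ is bounded, that $\lambda,\mu$ have positive entries, and that the top Lyapunov exponent under $\mu$ is positive. Let the modes first follow $\mu$ everywhere. Given the modes and the seed, $\Pr\{\|x_k\|\le R\}\le R/\|\Phi(k,1)\|$, so $\|x_k\|\to\infty$ almost surely by the Borel–Cantelli lemma. Then $\mathcal C_1$ is visited finitely often, and the likelihood ratio of the true law to this one has a positive limit. Hence the true state diverges with positive probability under every mode feedback.

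## 5 A stabilizing mode feedback

Write $x_k=y_k+z_k$, where
$$z_{k+1}=A(k)z_k+w_k,\quad z_0=x_0,\qquad y_{k+1}=A(k)y_k+B(k)u_k,\quad y_0=0 .$$
The controller knows $y_k$. The state lies in $\mathcal C_1$ exactly when $Gz_k\le h_k$, where $h_k=H-Gy_k$. By the rank condition, $u_{k-1}$ can give $h_k$ any value determined by $U,\theta_0,\dots,\theta_k$. We therefore design the thresholds $h_k$ first. The first component of $h_k$ is denoted by $t_k$.

### 5.1 Searching and testing

The *ideal experiment* has no process noise and only one inequality. A point $X$ is uniform on $Q=[-\frac12,\frac12)^n$, and $X_k=\Phi(k,0)X$. The jump at time $k$ follows $\lambda$ if $g^TX_k\le\tau_k$ and $\mu$ otherwise, where $\tau_k$ is a function of $\theta_0,\dots,\theta_k$.

**Lemma 2.** *Let Assumptions 2 and 4 hold and let $\Lambda<0$. There is an integer $m$ with the following property. For each $\varepsilon>0$ there is $L$ such that, for infinitely many $l$, one can choose thresholds $\tau_k$, $k<lm$, and a list of $L$ points determined by $\theta_0,\dots,\theta_{lm}$, so that for every initial mode*
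$$\Pr\{\text{some listed point is within }\sqrt n\,e^{-l}\text{ of }X_{lm}\}\ge1-\varepsilon .$$
*The listed points have norm at most $\sqrt n\,\alpha^{lm}$, where $\alpha=\max\{e,\max_{i,j}\|A_{ij}\|\}$.*

*Proof.* See Appendix B. ∎

The list length does not depend on $l$. The candidates can therefore be checked one by one in a time that is negligible compared with the search.

**Lemma 3.** *Let Assumptions 1, 2 and 4 hold. For each $\varepsilon>0$ there are $m_1$, $K\ge1$ and a randomized test of duration $m_1$ with the following properties. Count time from its start. Given a candidate $c$ and a scale $\rho>0$, it uses thresholds with $|t_k-g^T\Phi(k,0)c|\le K\rho$. The other components of $h_k$ may be any causal functions of the modes and of the data available at the start.*

*With conditional probability at least $1-\varepsilon$ given the past, either $\sum_{k<m_1}\|w_k\|>\rho$ or both of the following hold.*

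- *If $\|z_0-c\|\le\rho$ and all inequalities in $Gz_k\le h_k$ other than the first hold throughout, the test accepts.*
- *If $\|z_0-c\|\ge K\rho$, the test rejects.*

*Proof.* See Appendix C. ∎

### 5.2 Tracking and control

Divide the times $k\ge1$ into *epochs* of length $T$. Call time $0$ and the last $\ell$ times of each epoch *idle*, and the other times *active*. In each epoch the controller searches a ball and tests the candidates. It shrinks the ball if one is accepted and enlarges it otherwise.

**Proposition 3.** *Let Assumptions 1, 2 and 4 hold, let $\Lambda<0$, and fix $\ell\ge0$. There are $T>\ell$, $\eta\in(0,1]$, $q\in(0,1)$, estimates $\hat z_k$ and active thresholds $h_k$, the last two determined by $U,\theta_0,\dots,\theta_k$, such that*
$$f_k=\|z_k-\hat z_k\|+\|Gz_k-h_k\|\,\mathbf 1\{k\text{ active}\}$$
*satisfies $\mathbb Ef_k^\eta\le C(q^k\|x_0\|^{2\eta}+1)$. The idle thresholds may depend arbitrarily on the modes and random numbers generated so far.*

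*Proof.* See Appendix D. ∎

*Proof that 3 implies 2 in Theorem 1.* We use a linear feedback with an offset, as in [1], applied to the estimate:
$$u_k=K(k)(y_k+\hat z_k)+\nu_k .$$
If $k+1$ is idle, let $\nu_k=0$. Otherwise let $\nu_k$ be the vector of least norm that produces the threshold $h_{k+1}$ of Proposition 3. Then
$$x_{k+1}=\tilde A(k)x_k-B(k)K(k)(z_k-\hat z_k)+B(k)\nu_k+w_k.\tag{10}$$
Put $F_k=1+\|w_k\|+f_k+f_{k+1}$. Multiply (10) by $G$ and use $Gx_{k+1}=H+Gz_{k+1}-h_{k+1}$. When $k+1$ is active, this gives $\|\nu_k\|\le C(F_k+\|G\tilde A(k)x_k\|)$. Therefore
$$\|x_{k+1}-\tilde A(k)x_k\|\le CF_k+C\|G\tilde A(k)x_k\|\,\mathbf 1\{k+1\text{ active}\}.$$

In case (b) of Assumption 3 the last term vanishes. So for some $q_1<1$,
$$\|x_k\|\le Cq_1^k\|x_0\|+C\sum_{t<k}q_1^{k-t}F_t .$$
In case (a) the idle steps of each epoch erase the earlier state. So $\|x_k\|$ is at most a constant times the sum of the preceding $2T$ values of $F_t$, with an extra term $C\|x_0\|$ when $k<2T$. In both cases (7) follows from Proposition 3 and the subadditivity of $a\mapsto a^\eta$, after increasing $q$ if necessary. ∎

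## 6 Illustrative Example

Take two modes, $A_{ij}=A_j$, $B_{ij}=[0\ \ 1]^T$, $G=[0\ \ 1]$, $H=0$, and
$$A_1=\begin{bmatrix}1.2&0.1\\0.1&1.1\end{bmatrix},\qquad A_2=\begin{bmatrix}1.2&0.1\\0.1&1.5\end{bmatrix}.$$
Both rows of $\lambda$ are $(1-p,\ p)$ and both rows of $\mu$ are $(p,\ 1-p)$, with $0\le p<1/2$. Each matrix lengthens every nonzero vector, so no sequence of modes is stable in open loop.

Feedback can replace the second row of either matrix by $(-14.4,\ -1.2)$. This gives a common nilpotent matrix, so Assumption 3(a) holds. If the second coordinate of a nonzero vector vanishes, all its later images have two nonzero coordinates of the same sign. Hence $\zeta(m)\le1$.

The determinants are $D_1=1.31$ and $D_2=1.79$. Let $P$ be the probability of jumping to mode 1. Then (8) becomes
$$\Lambda=h(p)+\min_{p\le P\le1-p}\big[P\log D_1+(1-P)\log D_2-h(P)\big].$$
The unconstrained minimum is $-\log(1/D_1+1/D_2)$, attained at $P=D_2/(D_1+D_2)\approx0.577$. This point is feasible for $p\le0.42$, and $\Lambda>0$ for larger $p$. So the system can be stabilized from the mode if and only if
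$$\frac1{D_1}+\frac1{D_2}>e^{h(p)},$$
that is, $p<p^*\approx0.0802$.

The most informative choice, $P=1/2$, gives a negative value only for $p$ below about $0.0753$. The optimal strategy gives up some information in order to favour the less expanding mode.

For the three matrices of the macroeconomic example in [1], every determinant has modulus at least $2.5$. Thus $\Lambda\ge\log2.5-\log2>0$, and the mode alone cannot stabilize that plant.

## 7 Conclusions

Under Assumptions 1–4, an SDJLS can be kept bounded in probability from its mode alone exactly when $\Lambda<0$. The dynamic program (5) weighs the information in a jump against the expansion that the jump causes.

The order $\eta$ of the bounded moment may be small, and mean square boundedness is not asserted. The controller is randomized, its offsets are not bounded a priori, and we have not tried to make it efficient. The thresholds for delayed mode observations, and for systems that violate Assumption 3 or 4, are not determined here.

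## Appendix A. Proof of Proposition 2

Let $\mathcal G_k=\sigma(U,\theta_0,\dots,\theta_k)$ and $s_k=\Pr\{x_k\in\mathcal C_1\mid\mathcal G_k\}$. Given $\mathcal G_k$, the next mode has law $P_{\theta_k\cdot}(s_k)$. So, conditionally on $\mathcal G_1$, the sequence $(s_k)_{k\ge1}$ is a strategy. With $\Phi=\Phi(m+1,1)$, Lemma 1 gives
$$\mathbb E\log\mathcal D(\Phi)-\sum_{k=1}^m\mathbb EI_{\theta_k}(s_k)\ge m\Lambda-C.\tag{11}$$

Put $\bar w=(w_1,\dots,w_m)$. The state $x_k$ is determined by $\mathcal G_k$ and $w_0,\dots,w_{k-1}$, and later noises do not influence $\theta_{k+1}$. Hence
$$\mathbb EI_{\theta_k}(s_k)=I(w_0,\bar w;\theta_{k+1}\mid\mathcal G_k)=I(\bar w;\theta_{k+1}\mid\mathcal G_k)+I(w_0;\theta_{k+1}\mid\mathcal G_k,\bar w).$$
Now $w_{k-1}$ is independent of $\mathcal G_k$, and $w_0$ is independent of $(\mathcal G_1,\bar w)$. The chain rule therefore gives
$$\sum_{k=1}^m\mathbb EI_{\theta_k}(s_k)\ge\sum_{k=2}^mI(w_{k-1};\mathcal G_{k+1})+I(w_0;\mathcal G_{m+1},\bar w).\tag{12}$$

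We have $x_{m+1}=\Phi w_0+b$, where $\Phi$ and $b$ are determined by $(\mathcal G_{m+1},\bar w)$. Take $R\ge1$. In the singular coordinates of $\Phi$, the set $\{w:\|\Phi w+b\|\le R\}$ has standard Gaussian measure at most
$$\prod_i\min\{1,R/\sigma_i\}\le R^n/\mathcal D(\Phi).$$
For probability measures $P,P'$ and a set $E$, the relative entropy of $P$ with respect to $P'$ is at least $P(E)\log(1/P'(E))-\log2$. Apply this to the conditional and unconditional laws of $w_0$. Since $0\le\log\mathcal D(\Phi)\le m\kappa$,
$$I(w_0;\mathcal G_{m+1},\bar w)\ge\mathbb E\log\mathcal D(\Phi)-m\kappa\Pr\{\|x_{m+1}\|>R\}-n\log R-\log2 .$$
Together with (11) and (12), this yields
$$m\Lambda+\sum_{k=2}^mI(w_{k-1};\mathcal G_{k+1})\le m\kappa\Pr\{\|x_{m+1}\|>R\}+n\log R+C.\tag{13}$$
Dropping the sum proves (9).

Suppose now that the state is bounded in probability. Then so is $x_k'=x_k-w_{k-1}$, and $(x_k',\theta_k)$ is independent of $w_{k-1}$. Up to a term that does not depend on $w$, the conditional mean of $\varphi_k$ given $w_{k-1}=w$ is
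$$\phi_k(w)=\mathbb E\big[d_{\theta_k}\mathbf 1\{x_k'+w\in\mathcal C_1\}\big].$$
By (3), among any $N$ consecutive times there is a $k$ with $\mathbb Ed_{\theta_k}\ge\gamma$. Choose $R_1$ with $\Pr\{\|x_k'\|>R_1\}\le\gamma/4$ for all $k$. At each such time,
$$\mathbb E\phi_k(w_{k-1})\ge\frac\gamma2\inf_{\|x\|\le R_1}\Pr\{x+w_0\in\mathcal C_1\}=:2c>0 .$$
Since $\mathcal C_1$ lies in a half-space with outer normal $g$, there is also $R_2$, independent of $k$, such that $\phi_k(w)\le c$ whenever $g^Tw\ge R_2$.

At these times, the covariance of $\varphi_k$ and $\mathbf 1\{g^Tw_{k-1}\ge R_2\}$ is thus at most $-c\Pr\{g^Tw_0\ge R_2\}$. Both variables are bounded by $1$. Pinsker's inequality gives $I(w_{k-1};\mathcal G_{k+1})\ge c'$ for some $c'>0$ independent of $k$. Dividing (13) by $m$ and letting $m\to\infty$, we obtain
$$\Lambda+c'/N\le\kappa\sup_k\Pr\{\|x_k\|>R\}.$$
Letting $R\to\infty$ gives $\Lambda<0$. ∎

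## Appendix B. Proof of Lemma 2

Put $c_n=(2e\sqrt n)^n$. Since $J_m/m\to\Lambda<0$ and $\zeta(m)=o(m)$, we can fix $m$ with
$$J_m+\log c_n+\zeta(m)\log2\le-1.\tag{14}$$
Fix minimizers in (5). Let $s_k$ follow this optimal strategy, restarted every $m$ steps.

In this appendix $\mathcal G_k=\sigma(\theta_0,\dots,\theta_k)$. Given $\mathcal G_k$, the variable $g^TX_k$ is bounded and has no atoms. So we can choose $\tau_k$ with
$$\Pr\{g^TX_k\le\tau_k\mid\mathcal G_k\}=s_k .$$
On histories of probability zero put $\tau_k=0$. Let $\pi_k$ be the probability of the realized jump in the row actually used, so that $\pi_k$ is $\lambda_{\theta_k\theta_{k+1}}$ or $\mu_{\theta_k\theta_{k+1}}$. Write $P_k(s)=P_{\theta_k\theta_{k+1}}(s)$.

*Step 1: the expected cost does not depend on $X$.* At a node $\vartheta$ of (5) with last mode $i$, put
$$F_\lambda(s)=\sum_j\lambda_{ij}\Big[v(\vartheta,j)-\log\frac{\lambda_{ij}}{P_{ij}(s)}\Big],$$
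and define $F_\mu$ in the same way. The objective in (5) is $sF_\lambda(s)+(1-s)F_\mu(s)$, and its derivative on $(0,1)$ is $F_\lambda(s)-F_\mu(s)$. At an interior minimizer, therefore, $F_\lambda=F_\mu=v(\vartheta)$. At the minimizer $s=1$ we have $F_\lambda=v(\vartheta)$, and $\lambda$ is used almost surely. The case $s=0$ is symmetric.

It follows that, within a round of $m$ steps, $v$ minus the running sum of $\log(\pi_k/P_k(s_k))$ is a martingale even when $X$ is known. Put $\Phi_l=\Phi((l+1)m,lm)$, and let sums over $k$ run through $lm\le k<(l+1)m$. Then
$$\mathbb E\Big[\log\mathcal D(\Phi_l)-\sum_k\log\frac{\pi_k}{P_k(s_k)}\ \Big|\ X,\mathcal G_{lm}\Big]=J_m(\theta_{lm})\le J_m.\tag{15}$$

*Step 2: the posterior mass of the true cube.* Tile $\mathbb R^n$ by the translates of $e^{-l}Q$ centered on $e^{-l}\mathbb Z^n$. Let $Z_l$ be the cube that contains $X_{lm}$. Let $p(\cdot\mid\cdot)$ denote a conditional probability evaluated at the realized values, and define
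$$\iota_l=-\log p(Z_l\mid\mathcal G_{lm}),\qquad\mathcal H_l=\sigma(\mathcal G_{lm},Z_l).$$
Then $\iota_0=0$. Put
$$a_l=\log\frac{p(Z_l\mid\mathcal G_{lm})}{p(Z_l\mid\mathcal G_{(l+1)m})},\qquad b_l=-\log p(Z_{l+1}\mid\mathcal G_{(l+1)m},Z_l).$$
The conditional probability of $Z_{l+1}$ is at least that of the pair $(Z_l,Z_{l+1})$. Hence
$$\iota_{l+1}\le\iota_l+a_l+b_l.\tag{16}$$

The cubes of side $e^{-l-1}$ that meet $\Phi_lZ_l$ lie in a box with sides $\sqrt n\,e^{-l}(\sigma_i+1)$, where the $\sigma_i$ are the singular values of $\Phi_l$. By volume, there are at most $c_n\mathcal D(\Phi_l)$ of them. Consequently
$$\mathbb E[b_l\mid\mathcal G_{(l+1)m},Z_l]\le\log c_n+\log\mathcal D(\Phi_l).\tag{17}$$

Put $\tilde s_k=\Pr\{g^TX_k\le\tau_k\mid\mathcal G_k,Z_l\}$. Bayes' rule gives
$$a_l=\sum_k\log\frac{P_k(s_k)}{P_k(\tilde s_k)}=-\sum_k\log\frac{\pi_k}{P_k(s_k)}+\sum_k\log\frac{\pi_k}{P_k(\tilde s_k)}.\tag{18}$$
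Given $(\mathcal G_k,Z_l)$, the $k$th term of the last sum has mean $I_{\theta_k}(\tilde s_k)\le\log2$. This mean is zero unless $Z_l$ meets the hyperplane
$$\{x:g^T\Phi(k,lm)x=\tau_k\}.\tag{19}$$
Let $N_l$ be the number of times in the round at which it does. By (15), (17) and (18),
$$\mathbb E[a_l+b_l\mid\mathcal H_l]\le J_m+\log c_n+\mathbb E[N_l\mid\mathcal H_l]\log2.\tag{20}$$

We also need a second moment bound. The realized probabilities $P_k(s_k)$ take finitely many positive values, so $a_l\ge-C$. The likelihood ratio $e^{a_l}$ has mean at most $1$. Also $b_l\ge0$, and $\mathbb Ee^{b_l}\le C$ by the count of cubes. Hence $\mathbb E(a_l+b_l)^2\le C$, uniformly in $l$.

*Step 3: few cubes are cut often.* Given $\mathcal G_{lm}$, call a cube *exceptional* if, along some continuation of the path, it meets the hyperplane (19) at more than $\zeta(m)$ times of the round.

Fix a continuation and $\zeta(m)+1$ such times. By the definition of $\zeta$, the corresponding rows $g^T\Phi(k,lm)$ have rank $n$. They belong to a finite family that does not depend on $l$. So the centers of the cubes that meet all these hyperplanes form a set of diameter at most $Ce^{-l}$.

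There are boundedly many continuations and sets of times. Thus there are at most $C$ exceptional cubes, and for every $M>0$,
$$\Pr\{Z_l\text{ is exceptional and }\iota_l\ge M\}\le Ce^{-M}.\tag{21}$$
By (14), the right side of (20) is at most $-1$ when $Z_l$ is not exceptional. It is always at most $-1+m$.

*Step 4: a bounded list.* Let $\psi$ vanish on $(-\infty,M]$. Let $\psi'$ increase linearly from $0$ to $1$ on $[M,2M]$ and equal $1$ afterwards. By (16),
$$\psi(\iota_{l+1})\le\psi(\iota_l)+\psi'(\iota_l)(a_l+b_l)+\frac{(a_l+b_l)^2}{2M}.$$
Since $\iota_l$ is $\mathcal H_l$-measurable, Steps 2 and 3 give
$$\mathbb E\psi(\iota_{l+1})\le\mathbb E\psi(\iota_l)-\Pr\{\iota_l\ge2M\}+\varepsilon_M,\qquad\varepsilon_M=C(e^{-M}+1/M).$$
Sum over $l<2l_0$ and over the $N$ initial modes, using $\psi\ge0$ and $\psi(\iota_0)=0$. For every $l_0$, some $l\in[l_0,2l_0)$ then satisfies $\Pr\{\iota_l\ge2M\}\le2N\varepsilon_M$ for all initial modes.

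Choose $M$ with $2N\varepsilon_M\le\varepsilon$, and put $L=\lceil e^{2M}\rceil$. List the centers of the cubes whose posterior mass exceeds $e^{-2M}$, and pad the list with zeros. On histories of probability zero, list only zeros. If $\iota_l<2M$, the center of $Z_l$ is listed. Every listed cube meets $\Phi(lm,0)Q$, which gives the bound on the norms. ∎

## Appendix C. Proof of Lemma 3

Put $c_k=\Phi(k,0)c$ and $b=3\alpha^{m_1}$. Draw independent fair signs $\chi_k$ and use the thresholds $t_k=g^Tc_k+\chi_kb\rho$. Accept if
$$\Sigma=\sum_{k<m_1}\chi_k\varphi_k\ge\gamma m_1/8 .$$

Call step $k$ *sensitive* if $Gz_k\le h_k$ holds for $\chi_k=1$ and fails for $\chi_k=-1$. At any other step the row used does not depend on $\chi_k$. Condition on $z_k$, $\theta_k$ and the history before $\chi_k$ is drawn. Then $\chi_k\varphi_k$ has mean $d_{\theta_k}/2$ at a sensitive step and mean zero otherwise.

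By Azuma's inequality and (3), for large $m_1$ the bounds
$$\Big|\Sigma-\frac12\sum_{k\text{ sensitive}}d_{\theta_k}\Big|<\frac{\gamma m_1}{16},\qquad\sum_{k<m_1}d_{\theta_k}\ge\frac{\gamma m_1}2\tag{22}$$
hold together with conditional probability at least $1-\varepsilon$. Fix such an $m_1$ with $\zeta(m_1)\le\gamma m_1/16$. Suppose that (22) holds and that $\sum\|w_k\|\le\rho$. Then
$$\|z_k-c_k-\Phi(k,0)(z_0-c)\|\le\alpha^{m_1}\rho .$$

In the first case of the lemma, $\|z_k-c_k\|<b\rho$ throughout. Every step is sensitive, so the test accepts.

For the second case, a sensitive step has $|g^T\Phi(k,0)(z_0-c)|\le2b\rho$. Any $\zeta(m_1)+1$ of these rows have rank $n$, and there are finitely many paths. So there is $K\ge b$ such that $\|z_0-c\|\ge K\rho$ allows at most $\zeta(m_1)$ sensitive steps. Since $d_i\le2$, this gives $\Sigma<\gamma m_1/8$, and the test rejects. ∎

## Appendix D. Proof of Proposition 3

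*Constants.* Take $m$ from Lemma 2, and put $\varepsilon=\alpha^{-24m}/30$ and $R=n/\varepsilon$. Take $L$ from Lemma 2 at level $\varepsilon$, and $m_1,K$ from Lemma 3 at level $\varepsilon/L$. Put
$$c_*=4\sqrt n\,RK\alpha^{2Lm_1+\ell}.$$
Choose $l$ from Lemma 2 so large that $c_*\le e^{l/2}$ and $T:=lm+Lm_1+\ell\le2lm$. Put $\Gamma=\alpha^{3T}$ and $\eta=1/l$.

The ideal experiment uses finitely many hyperplanes. Choose $\delta\in(0,e^{-l}]$ so that, with probability at least $1-\varepsilon$, a uniform point $X$ of $Q$ satisfies
$$|g^T\Phi(k,0)X-\tau_k|>\delta\quad\text{for all paths and all }k<lm.\tag{23}$$
Let $\omega=r_0^{-1}\sum\|w_k\|$, the sum running over one epoch. Choose $r_0\ge1$ so that $\mathbb E\omega\le\varepsilon\delta\alpha^{-T}$. Call an epoch *quiet* if $\alpha^T\omega\le\delta$. This has probability at least $1-\varepsilon$. In a quiet epoch, the contribution of that epoch's noise to $z_k$ has norm at most $\delta r_0$.

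*One epoch.* Count time from its start. The controller holds an estimate $\hat z$ and a radius $r\ge r_0$, initially $0$ and $r_0$. It sets $\hat z_k=\Phi(k,0)\hat z$. At active times, every component of $h_k$ after the first is the corresponding component of $G\hat z_k$ plus $2\|G\|\alpha^Tr$. The epoch has three parts.

1. *Search.* Draw $Y$ uniformly from $Q$. For $k<lm$ use
$$t_k=g^T\Phi(k,0)(\hat z-RrY)+Rr\tau_k .$$
Turn each listed point $a$ into the candidate $\Phi(lm,0)(\hat z-RrY)+Rra$. Propagate the candidates by the matrices $A(k)$ until the epoch ends.
2. *Test.* Test the $L$ candidates in turn, at the scale $\rho=2\sqrt n\,R\alpha^{Lm_1}e^{-l}r$. Then wait through the $\ell$ idle times.
3. *Update.* If some candidate was accepted, take the first such candidate as the new estimate, with radius $r'=\max\{r_0,c_*e^{-l}r\}$. Otherwise take $\Phi(T,0)\hat z$, with radius $r'=\Gamma r$.

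*A Lyapunov function.* Let $E=\|z_0-\hat z\|$ and define
$$V=\begin{cases}r,&E\le r,\\ \Gamma^2E^2/r,&E>r.\end{cases}$$
Primes denote values at the start of the next epoch. All probabilities below are conditional on the history, including $z_0$, before $Y$ is drawn. We claim that
$$V'\le\max\{r_0,e^{-l/2}V\}\quad\text{with probability at least }1-5\varepsilon.\tag{24}$$

Except with probability $2\varepsilon$, the epoch is quiet and all $L$ tests obey the two implications of Lemma 3. On this event, an accepted candidate has error below $K\rho$ when its test begins. At the end of the epoch its error is at most
$$\alpha^{Lm_1+\ell}K\rho+e^{-l}r\le c_*e^{-l}r .$$
So acceptance gives $V'=r'$, which satisfies the bound in (24).

If no candidate is accepted and $E>r$, then $E'\le2\alpha^TE$. Hence
$$V'\le\max\{\Gamma r,\ 4\alpha^{2T}V/\Gamma\}\le4\alpha^{-T}V\le e^{-l/2}V .$$

It remains to show that acceptance is likely when $E\le r$. In a quiet epoch, all inequalities after the first then hold at every active time. The law of
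$$X=(z_0-\hat z)/(Rr)+Y$$
is within $\varepsilon$ in total variation of the uniform law on $Q$. Couple $X$ with a uniform point, and drive the real and ideal jumps by the same random numbers. If the two points agree, (23) holds and the epoch is quiet, then both experiments produce the same modes during the search.

By Lemma 2, outside a further event of probability $3\varepsilon$, some candidate therefore has error at most
$$\alpha^{Lm_1}\sqrt n\,Rre^{-l}+e^{-l}r\le\rho$$
throughout the tests. That candidate is accepted. This proves (24).

*The remaining event.* In every case $e^{-l}r\le r'\le\Gamma r$. The bound on the listed points gives
$$E'\le\alpha^T\big(E+2\sqrt n\,Rr+r_0\omega\big).$$
We also have $\max\{r,E\}^2/r\le V$, $e^l\alpha^{2T}\le\Gamma$ and $(1+2\sqrt nR)^2\le\Gamma$. It follows that
$$V'\le\Gamma^4(1+\omega)^2V.\tag{25}$$
Since $\Gamma^{4\eta}\le\alpha^{24m}$ and $2\eta\le1$, the bounds (24) and (25) yield
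$$\mathbb E[V'^{\,\eta}\mid\text{history}]\le r_0^\eta+\big(e^{-1/2}+\alpha^{24m}(5\varepsilon+\mathbb E\omega)\big)V^\eta\le r_0^\eta+0.9\,V^\eta .$$

Let $V_j$ be the value of $V$ after $j$ epochs. Initially $\mathbb EV_0^\eta\le C(1+\|x_0\|^{2\eta})$, so
$$\mathbb EV_j^\eta\le C\big(0.9^j\|x_0\|^{2\eta}+1\big).$$
Within an epoch every active threshold is within $Cr$ of $G\hat z_k$. Hence $f_k\le C(E+r+r_0\omega)\le C(V+\omega)$, and the proposition follows with $q=0.9^{1/T}$. ∎
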